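# Can SoftRank and ApproxNDCG Really Learn Large-Margin Linear Rankers?

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftRank and ApproxNDCG learn a ranking function by maximizing a smoothed version of NDCG. He and Liu showed that SoftRank's objective is close to NDCG when every two documents of a query, including equally relevant ones, have well separated scores. The usual margin assumption in learning to rank is weaker: it separates only documents with different labels.

This raises two questions: a) does the guarantee of good test performance extend to the usual margin? b) if not, how much can be recovered by tuning the smoothing parameter? We answer both for binary labels, untruncated NDCG, and global optimization over linear rankers in a Euclidean ball of arbitrary dimension. We take a small margin $\gamma$ and a large number $m$ of training queries, each with at most $m$ documents.

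The answer depends on the number of relevant documents per query. With at most two, SoftRank attains test loss $O(\log m/(\gamma^2m))$. With at most three, its worst-case test loss under the best smoothing parameter is $\Theta(\min\{1,\log(1/\gamma)/\log m\})$, so a small loss $\varepsilon$ takes $(1/\gamma)^{\Theta(1/\varepsilon)}$ queries. With four, the worst-case loss stays above a positive constant for all smoothing parameters simultaneously. ApproxNDCG has the same three regimes at one, two and three relevant documents. The lower bounds use noise-free lists of at most five distinct documents, in dimension $2m+2$.

## I. Introduction

NDCG is a piecewise constant function of the document scores. SoftRank [2] and ApproxNDCG [3] make it differentiable by softening each comparison between two documents at a scale $\sigma$. He and Liu [1] asked how directly such a method optimizes NDCG. Their Theorem 2 shows that if all score differences within a query are at least $\delta$, then SoftNDCG tends to NDCG as $\sigma/\delta\to0$. They conclude that SoftRank with small $\sigma$ has nearly the test performance of direct optimization. This analysis was continued in [4], and Qin, Liu and Li [3] bounded the error of ApproxNDCG under the same separation.

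The hypothesis is stronger than NDCG seems to require, because NDCG ignores the order of equally relevant documents. The natural improvement would assume only a *label margin*: some unit vector scores every relevant document at least $\gamma$ above every irrelevant one. Learning is then easy. Chaudhuri and Tewari [5] give a perceptron whose cumulative NDCG loss is $O(1/\gamma^2)$ in any dimension.

We determine how far this improvement can be carried. The table gives the worst-case test loss $1-\mathbb E[\mathrm{NDCG}]$ of the global optimizer when $\sigma$ is tuned on the data. It assumes binary labels, untruncated NDCG, features and linear rankers in a unit ball, at most $m$ documents per query, small $\gamma$ and large $m$.

| Relevant documents allowed: SoftRank | Relevant documents allowed: ApproxNDCG | Worst-case test loss |
|---|---|---|
| 2 | 1 | $O(\log m/(\gamma^2m))$ (Theorem 1) |
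| 3 | 2 | $\Theta(\min\{1,\log(1/\gamma)/\log m\})$ (Theorems 2 and 3) |
| 4 or more | 3 or more | $\Theta(1)$ (Theorem 4) |

The main result is the middle row. The lower bounds hold even if $\sigma$ is chosen with knowledge of the test distribution, while the matching upper bound chooses $\sigma$ from the training set alone. Tuning is necessary in that row: every $\sigma$ fixed in advance, however small, has constant worst-case loss. The cause is a penalty that both surrogates place on nearly tied *relevant* documents. The optimizer accepts ranking errors in order to pull these documents apart.

The closest negative result we know is that of Ustimenko and Prokhorenkova [6], who show that smoothing is biased when documents with *different* labels are tied. Our examples have a perfect ranker with a label margin, and the hard distributions behind the table contain no duplicate documents. The generalization bounds of Tewari and Chaudhuri [7] control the surrogate risk rather than the NDCG loss. Chapelle and Wu [8] study the choice of the smoothing parameter and propose annealing it. Ramzi et al. [9] observed that smoothing the comparisons between relevant items gives undesirable gradients for average precision, and kept those comparisons exact. Theorem 1 shows that their device restores the fast rate here for any number of relevant documents. We know of no earlier sample complexity lower bound specific to SoftRank or ApproxNDCG.

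Section II fixes the framework, and Section III formulates and decomposes the two surrogates. Section IV treats the cases in which a label margin is enough. Section V gives a rule for choosing $\sigma$. Section VI proves the lower bounds.

## II. General Framework of Learning to Rank with a Margin

A query consists of $n$ feature vectors $x_j\in\mathbb R^d$ with $\|x_j\|\le1$ and a set $A$ of $k$ relevant documents, where $1\le k<n$. A vector $w$ assigns scores $s_j=\langle w,x_j\rangle$. Sorting in decreasing order, with ties broken arbitrarily, gives positions $r_j\in\{0,\dots,n-1\}$. With the gain $2^l-1$ for labels $l\in\{0,1\}$, NDCG is

$$G=\frac1Z\sum_{j\in A}D(r_j),\qquad D(r)=\frac1{\log_2(2+r)},\qquad Z=\sum_{r=0}^{k-1}D(r).$$

The function $D$ is decreasing and strictly convex on $[0,\infty)$, and $1\le Z\le k$. The gain $2^l$ used in [1] is discussed at the end of Section VI.

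The training set consists of $m\ge5$ independent queries from a distribution $P$, and a hat denotes an average over it. We assume $n\le m$ throughout. The test loss is $\mathrm{Err}(w)=\mathbb E_P[1-G]$. For one query, let

$$\nu(w)=\min_{j\in A}s_j-\max_{i\notin A}s_i .$$

We say that $P$ has *label margin* $\gamma\in(0,1]$ if some unit vector $\omega^\star$ satisfies $\nu(\omega^\star)\ge\gamma$ almost surely. Then $\mathrm{Err}(\omega^\star)=0$.

We write $\operatorname{diam}(s)$ for the largest score difference in a query, and $\operatorname{diam}_A(s)$ for the largest one within $A$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We have not optimized any constant.

## III. The Formulation of SoftRank and ApproxNDCG

Both methods replace the event that document $i$ beats document $j$ by the number $\pi_{ij}=F(s_i-s_j)$. They then replace $D(r_j)$ by $\psi((\pi_{ij})_{i\ne j})$.

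- **SoftRank** uses $F(t)=\Phi(t/\sqrt2)$, where $\Phi$ is the standard normal distribution function. Its rank recursion gives $\psi(p)=\mathbb E\,D(\sum_i\xi_i)$ with independent $\xi_i\sim\mathrm{Bernoulli}(p_i)$. We set $k_0=3$.
- **ApproxNDCG** uses $F(t)=1/(1+e^{-t})$ and $\psi(p)=D(\sum_ip_i)$. We set $k_0=2$.

Every statement below applies to both methods, each with its own $k_0$. The surrogate loss of a query is

$$\ell=1-\frac1Z\sum_{j\in A}\psi\big((\pi_{ij})_{i\ne j}\big).$$

Smoothing a ranker $\|\omega\|\le1$ at scale $\sigma$ amounts to evaluating $\ell$ at $w=\omega/\sigma$. Training therefore solves the following problem.

**Optimization Problem 1.**
$$\min_{\|w\|\le R}\hat\ell(w),\qquad R=1/\sigma .$$

A *minimizer* always means a global minimizer of this problem.

Put $f=F'$ and $Q=1-F$. In both cases $f$ is positive, even and decreasing on $[0,\infty)$, and $f$ and $f'$ are bounded. For $t,u\ge0$,

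$$f(t+u)\le4e^{-u}f(t),\qquad Q(t+u)\le4e^{-u}Q(t),\qquad Q(t)\le4f(t).\tag{1}$$

The first inequality follows from $e^{-u^2/4}\le e^{1-u}$ for SoftRank, and from $e^{-t}/4\le f(t)\le e^{-t}$ for ApproxNDCG. The other two follow by integration.

We split the loss as $\ell=U+V$, where

$$U=1-\frac1Z\sum_{j\in A}\psi\big((\pi_{ij})_{i\in A\setminus j}\big).$$

The *tie term* $U$ is the loss that remains when the irrelevant documents are deleted. The *cross term* $V$ is the rest. The first lemma shows that $V$ measures the label margin.

**Lemma 1.**

*(a) Whatever values in $[0,1]$ are used for the comparisons within $A$,*
$$c\,k^{-3}Q(\nu)\le V\le kn\,Q(\nu).$$

*(b) Suppose $k\le4$ and there is one irrelevant document, with score $s_0$. Let $\bar s_A$ be the mean relevant score. Then $\partial\ell/\partial s_0>0$ everywhere, and for some $\beta_k\in[c,C]$,*
$$|\ell(s)-\ell(0)|\le C\operatorname{diam}(s),\qquad \ell(s)\le\ell(0)-\beta_k(\bar s_A-s_0)+C\operatorname{diam}(s)^2 .$$

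*Proof:* An argument of $\psi$ that equals zero may be deleted. When $\psi$ has $K$ arguments, each partial derivative lies in $[-1,D'(K)]$. Indeed, it equals $D'(\sum p_i)$ for ApproxNDCG, and it is an average of differences $D(r+1)-D(r)$ with $r<K$ for SoftRank.

An irrelevant document beats a relevant one with probability at most $Q(\nu)$, which gives the upper bound in (a). For the lower bound, set all these probabilities to zero except for one pair attaining $\nu$. This can only decrease $V$, and it leaves at least $|D'(k)|Q(\nu)/Z\ge ck^{-3}Q(\nu)$.

The sign of the derivatives of $\psi$ gives $\partial\ell/\partial s_0>0$ in (b). The function $\ell$ is translation invariant, is symmetric in the relevant scores, and has bounded first and second derivatives. Hence $\nabla\ell(0)\cdot s=-\beta_k(\bar s_A-s_0)$ with $\beta_k=\partial\ell/\partial s_0(0)$. Both estimates follow from Taylor's theorem. ■

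To describe the tie term, define a *cluster of width $h$* to be $k_0$ relevant documents whose scores, relative to their center, are $(h,0,-h)$ for SoftRank and $(h,-h)$ for ApproxNDCG. For $r\in\{0,1\}$, let $\kappa_r=D(r)-2D(r+1)+D(r+2)>0$ and

$$H_r(h)=\begin{cases}\kappa_r\,[F(h)^2Q(2h)+Q(h)^2F(2h)]&\text{for SoftRank,}\\ D(r)+D(r+1)-D(r+F(2h))-D(r+Q(2h))&\text{for ApproxNDCG.}\end{cases}$$

These functions are even and positive. As the next lemma shows, $H_r$ is the penalty for a cluster that has $r$ documents far above it.

**Lemma 2.**

*(a) If $k<k_0$, then $U=0$. If $k=k_0$, then*
$$0\le U(s)\le Ce^{-\operatorname{diam}_A(s)/2},\qquad |U(s+s')-U(s)|\le C\operatorname{diam}_A(s'),$$
*and $ZU=H_0(h)$ when $A$ is a cluster of width $h$.*

*(b) For $h\ge0$ and $r\in\{0,1\}$, we have $-H_r'(h)\ge c\min\{h,1\}f(2h)$.*

*(c) Suppose $A$ consists of a cluster of width $h$ and one extra document, whose score exceeds the center by $u$. Then*
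$$ZU\le H_1(h)+CQ(u-|h|),\qquad\text{and}\qquad ZU\ge\tfrac54H_1(h)\ \text{ if }u\le0 .$$

*Proof:* For SoftRank, play a tournament on $A$ with independent games, in which $i$ beats $j$ with probability $\pi_{ij}$. Let $X_j$ be the number of games that $j$ loses. Then $ZU$ is the expectation of the *deficit* $Z-\sum_jD(X_j)$.

(a) A transitive tournament has deficit $0$, and a three-cycle has deficit $\kappa_0$. So for SoftRank, $U=0$ if $k\le2$, and $ZU=\kappa_0\Pr(\text{cycle})$ if $k=3$. For a cluster this equals $H_0(h)$. In a cycle, the highest-scored document loses a game and the lowest-scored one wins a game. One of these two documents is at distance at least $\operatorname{diam}_A/2$ from both others. Hence $\Pr(\text{cycle})\le2Q(\operatorname{diam}_A/2)$.

For ApproxNDCG, $U=0$ if $k=1$. If $k=2$ and $p=Q(\operatorname{diam}_A)$, then
$$ZU=D(0)+D(1)-D(p)-D(1-p)\in[0,p].$$
In both cases (1) gives the exponential bound. The Lipschitz bound holds because $F$ and $\psi$ have bounded derivatives.

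(b) For SoftRank,
$$-H_r'(h)=2\kappa_r\big\{f(h)[F(2h)-F(h)]+f(2h)[2F(h)-1]\big\}.$$
For ApproxNDCG,
$$-H_r'(h)=2f(2h)\big[D'(r+F(2h))-D'(r+Q(2h))\big]\ge cf(2h)[2F(2h)-1].$$
Now use $2F(h)-1\ge c\min\{h,1\}$.

(c) Regard $ZU$ as a function of the probabilities $p_i$ with which the cluster documents beat the extra document. At $p=0$ it equals $H_1(h)$. Since $p_i\le Q(u-|h|)$, the upper bound follows.

This function is multilinear for SoftRank and concave for ApproxNDCG. It is therefore at least its expectation when the $p_i$ are rounded to independent Bernoulli variables. We claim that its value at every nonzero $p\in\{0,1\}^{k_0}$ is at least $H_0(h)$.

1) For SoftRank, a tournament on four documents has loss sequence $(0,1,2,3)$, $(0,2,2,2)$, $(1,1,1,3)$ or $(1,1,2,2)$. The deficits are $0$, $\kappa_1$, $\kappa_0$ and $\kappa_0+\kappa_1$. If the cluster forms a cycle and the extra document loses a game, then no document is undefeated, so the deficit is at least $\kappa_0$.

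2) For ApproxNDCG, the value at $p=(1,1)$ is $H_0(h)$. If exactly one $p_i$ is $1$, the value is $D(0)+D(2)-D(y)-D(2-y)$ for some $y\in\{F(2h),Q(2h)\}$. This is at least $H_0(h)$, because convexity gives $D(2-y)-D(2)\le D(1-y)-D(1)$.

If $u\le0$, some $p_i$ is at least $1/2$, so the rounded vector is nonzero with probability at least $1/2$. It remains to show that $H_0\ge\frac32H_1$. The function
$$(2+r)^2D''(r)=\ln 2\cdot\frac{\ln(2+r)+2}{\ln^3(2+r)}$$
is decreasing, so $D''(r)\ge(5/4)^2D''(r+1)$ on $[0,2]$. Thus $D(r)-\frac32D(r+1)$ is convex on $[0,2]$. Substituting it for $D$ in the formula for $H_0$ gives $H_0-\frac32H_1\ge0$. ■

## IV. When Is a Label Margin Enough?

A label margin is enough whenever the tie term vanishes. By Lemma 2, this happens when $k<k_0$. It can also be enforced. Following the device of [9], define the *hardened* surrogate by using exact $0/1$ comparisons between relevant documents, with ties broken by index. It has $U=0$ for every $k$.

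**Theorem 1.** *Let $P$ have label margin $\gamma$. Suppose that every query has fewer than $k_0$ relevant documents, or that the hardened surrogate is used. With probability at least $1-1/m$, every minimizer $w$ for every $\sigma\le\gamma/(C\ln m)$ satisfies*
$$\mathrm{Err}(w)\le\frac{C\ln m}{\gamma^2m}.$$

We first need a margin bound. Its proof is the standard Gaussian perturbation argument of Langford and Shawe-Taylor [10].

**Lemma 3.** *Fix $\rho\in(0,1]$. With probability at least $1-1/m$, every $\|\omega\|\le1$ satisfies*
$$\mathrm{Err}(\omega)\le2\,\widehat{\Pr}\big(\nu(\omega)<\rho\big)+\frac{C\ln m}{\rho^2m}.$$

*Proof:* We use the PAC-Bayesian bound of [11, Theorem 2] with $\lambda=1$. It states that for a $[0,1]$-valued loss and a prior $\mu_0$, with probability at least $1-1/m$, the test and training losses of every distribution $\mu$ satisfy
$$L(\mu)\le2\hat L(\mu)+\frac2m\big(\mathrm{KL}(\mu\|\mu_0)+\ln m\big).$$
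Take the loss $\mathbf 1[\nu\le\rho/2]$, with $\mu_0=\mathcal N(0,\tau^2I)$, $\mu=\mathcal N(\omega,\tau^2I)$ and $\tau^2=\rho^2/(100\ln m)$. The divergence is at most $50\ln m/\rho^2$.

On a fixed query, the perturbation moves all $n\le m$ scores by at most $\rho/5$, except with probability at most $2/m$. Therefore
$$\mathrm{Err}(\omega)\le\Pr(\nu(\omega)\le0)\le L(\mu)+\frac2m,\qquad \hat L(\mu)\le\widehat{\Pr}(\nu(\omega)<\rho)+\frac2m .$$
Combining these inequalities proves the lemma. ■

*Proof of Theorem 1:* Here $\ell=V$, so $\hat V(w)\le\hat V(R\omega^\star)\le m^2Q(\gamma R)$. By Lemma 1(a) and (1), every training query satisfies
$$Q(\nu(w))\le Cm^6Q(\gamma R)\le Cm^6e^{-\gamma R/2}Q(\gamma R/2).$$
When $\gamma R$ is at least a large multiple of $\ln m$, this gives $\nu(w/R)\ge\gamma/2$. Apply Lemma 3 with $\rho=\gamma/2$. ■

## V. A Criterion for Choosing the Smoothing Parameter

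With $k_0$ relevant documents, the optimizer can accept a larger cross term in return for a smaller tie term. We show that the total amount of such trading, over all scales, is bounded. The argument is an energy increment argument of the kind used for regularity lemmas.

Let $B=7/\gamma$ and $R_t=B^t\ln m$ for $t\ge1$. Let $w^{(t)}$ be any minimizer for $\sigma=1/R_t$.

**Theorem 2.** *Let $P$ have label margin $\gamma$ and at most $k_0$ relevant documents per query. Then, almost surely,*
$$\sum_{t\ge1}\hat V(w^{(t)})\le C.\tag{2}$$
*Let $T=\max\{1,\lfloor\ln m/(4\ln B)\rfloor\}$, and let $w$ have the smallest $\hat V$ among $w^{(1)},\dots,w^{(T)}$. With probability at least $1-1/m$,*
$$\mathrm{Err}(w)\le C\,\frac{\ln(2/\gamma)}{\ln m}.$$

*Proof:* Put $\Lambda_t=3R_t/\gamma$. Draw $\lambda$ uniformly from $[\Lambda_t,2\Lambda_t]$, and set $w'=w^{(t)}+\lambda\omega^\star$. Then $\|w'\|\le R_{t+1}$. On every training query, $\nu(w')\ge\lambda\gamma-2R_t\ge R_t$, so
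$$V(w')\le3m\,Q(R_t)\le6m^{1-7^t}.$$

Adding $\lambda\omega^\star$ may create new near-ties. Fix a query with $k_0$ relevant documents, and let $\alpha$ be the diameter of their scores under $\omega^\star$. The Lipschitz bound in Lemma 2(a) gives
$$U(w')\le U(w^{(t)})+C\Lambda_t\alpha .$$
If $\alpha>0$, the pair attaining $\alpha$ has score difference $b+\lambda\alpha$ under $w'$, where $b$ does not depend on $\lambda$. The exponential bound in Lemma 2(a) then gives
$$\mathbb E_\lambda U(w')\le\frac C{\Lambda_t}\int_{\mathbb R}e^{-|b+\lambda\alpha|/2}\,d\lambda\le\frac C{\Lambda_t\alpha}.$$
Since $U\ge0$, we obtain
$$\mathbb E_\lambda U(w')\le U(w^{(t)})+C\min\{\Lambda_t\alpha,(\Lambda_t\alpha)^{-1}\},$$
where the minimum is zero if $\alpha=0$. The sequence $\Lambda_t$ is geometric with ratio at least $7$. So these minima sum over $t$ to at most $3$, whatever $\alpha$ is. Queries with fewer relevant documents have $U=0$.

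Averaging over the training set gives numbers $\varepsilon_t\ge0$ with $\sum_t\varepsilon_t\le C$ and
$$\hat\ell(w^{(t+1)})\le\mathbb E_\lambda\hat\ell(w')\le\hat U(w^{(t)})+\varepsilon_t=\hat\ell(w^{(t)})-\hat V(w^{(t)})+\varepsilon_t .$$
Since $0\le\hat\ell\le1$, summing over $t$ proves (2).

If $\ln m<4\ln B$, the bound on the test loss is trivial. Otherwise $T\ge\ln m/(8\ln B)$ and $R_T\le m^{1/4}\ln m$. By (2), $\hat V(w)\le C/T$. By Lemma 1(a), at most a fraction $C/T$ of the training queries have $\nu(w)<1$. Lemma 3, applied to $w/R_T$ with $\rho=1/R_T$, gives
$$\mathrm{Err}(w)\le\frac CT+\frac{C\ln^3m}{\sqrt m}\le C\,\frac{\ln(2/\gamma)}{\ln m}.\qquad■$$

Thus the training value of the cross term identifies a scale that works. The resulting rate is very slow, and the next section shows that no other choice of scale improves it.

## VI. Lower Bounds for SoftRank and ApproxNDCG

There are absolute constants $\gamma_0>0$ and $m_0$ for which the following two theorems hold.

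**Theorem 3.** *Let $\gamma\le\gamma_0$ and $m\ge m_0$. Consider distributions in dimension $2m+2$ with label margin $\gamma$, whose queries have one irrelevant and at most $k_0$ relevant documents, all with distinct features.*

*(a) There is such a distribution for which, with probability at least $1-1/m$, every minimizer $w$ for every $\sigma>0$ satisfies*
$$\mathrm{Err}(w)\ge c\min\Big\{1,\frac{\ln(1/\gamma)}{\ln m}\Big\}.$$

*(b) For every $\sigma>0$ there is such a distribution for which, with probability at least $1-1/m$, every minimizer $w$ for that $\sigma$ satisfies $\mathrm{Err}(w)\ge c$.*

**Theorem 4.** *For every $m\ge m_0$ there is a distribution in dimension $2m+2$ with label margin $\gamma_0$ and the following properties. Its queries have one irrelevant and at most $k_0+1$ relevant documents, all with distinct features. With probability at least $1-1/m$, every minimizer $w$ for every $\sigma>0$ satisfies $\mathrm{Err}(w)\ge c$.*

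*If relevant documents may have identical features, one distribution on two queries in the plane works for all $m\ge m_0$.*

We first describe the construction and prove two lemmas. As in Long and Servedio's example for convex potentials [12], frequent examples pull the optimizer across the boundary of rare ones. Here there is no label noise, and the pull has to be maintained at every scale.

**The construction.** We choose a small absolute constant $c_0\le1/4$, then a small $a_0$, and then a large $m_0$. The parameters of the construction are $0<a\le a_0$, an integer $1\le T\le11\ln m$, and widths $\eta_1,\dots,\eta_T\in[0,\sqrt a]$. Let $e_0,e_1,b_1,\dots,b_{2m}$ be orthonormal, and put
$$z_i^\pm=a(e_0+b_i)\pm e_1,\qquad q=c_0/T .$$
To generate a query, draw an index $i$ uniformly from $\{1,\dots,2m\}$. Independently, draw one of the following types.

- With probability $q$, a *pair query*. Its relevant document is $z_i^-/2$, and its irrelevant document is $-z_i^-/2$.
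- With probability $(1-q)/T$ for each $t$, a *scale-$t$ query*. Its irrelevant document is $-z_i^+/2$. Its relevant documents are $z_i^+/2+j\eta_te_1$, where $j\in\{-1,0,1\}$ for SoftRank and $j\in\{-1,1\}$ for ApproxNDCG.

This is the *basic* version. In the *extended* version, $T=1$ and every scale query has one more relevant document, $z_i^+/2+(e_1-ae_0)/4$. In both versions all features have norm at most $1$, and $e_0$ has label margin at least $a/2$.

Call a training set *typical* if pair queries have frequency at most $2q$ and every scale has frequency at least $1/(2T)$. By Hoeffding's inequality, this fails with probability at most $(T+1)e^{-2c_0^2m/T^2}\le1/m$.

Write $w_0=\langle w,e_0\rangle$ and $w_1=\langle w,e_1\rangle$. Call $w$ *safe* if $|w_1|\le aw_0$.

**Lemma 4.** *A minimizer that is not safe has $\mathrm{Err}(w)\ge c/T$.*

*Proof:* If index $i$ does not occur in the training set, then $\langle w,b_i\rangle=0$. Otherwise we could set this coordinate to zero without changing $\hat\ell$, and use the norm saved to increase the coordinate of an index that does occur. By Lemma 1(b), this would strictly decrease $\hat\ell$.

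At least half of the indices do not occur, and for them $\langle w,z_i^\pm\rangle=aw_0\pm w_1$. If $w_1>aw_0$, all their pair queries are misranked. If $-w_1>aw_0$, all their scale queries are misranked. Either event has probability at least $q/2$, and a misranked query loses at least $(D(3)-D(4))/4$. ■

**Lemma 5.** *On a typical training set, no minimizer at radius $R$ is safe in any of the following cases.*

1. *$R\le a^{-1/2}$.*
2. *$R>a^{-1/2}$, and either the version is basic and $1\le\eta_tR\le a^{-1/2}$ for some $t$, or the version is extended and $\eta_1R\le1$.*
3. *$a\ge1/m$, $\eta_T\le m^{-5}$ and $\eta_TR>1$.*

*Proof:* Let $w$ be safe with $\|w\|\le R$, and put $\bar a=a/\sqrt{1+a^2}$. Then
$$|w_1|\le\bar aR\le aR,\qquad \operatorname{diam}(s)\le4aR\ \text{ on every query.}\tag{3}$$
In the extended version, the extra document has offset $u=(w_1-aw_0)/4\le0$. In each case we exhibit a feasible vector with smaller training loss than $w$.

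1) By (3) and Lemma 1(b), $\hat\ell(w)\ge\hat\ell(0)-CaR$. At the vector $re_1$ with $r>0$, the difference $\bar s_A-s_0$ is at least $r$ on scale queries and equals $-r$ on pair queries. Hence
$$\hat\ell(re_1)\le\hat\ell(0)-\big(c(1-2q)-2qC\big)r+Cr^2 .$$
For small $c_0$, there are absolute constants $c',r_0>0$ such that the right side is at most $\hat\ell(0)-c'r$ whenever $r\le r_0$. Take $r=\min\{R,r_0\}$. Since $aR\le\sqrt a$, we have $c'r>CaR$ once $a_0$ is small.

2) We compare $w$ with $Re_1$. On every scale query $\nu(Re_1)\ge R/2$, whereas $\nu(w)\le4aR\le R/4$. Since $R>a_0^{-1/2}$ is large, Lemma 1(a) and (1) give
$$V(Re_1)\le CQ(R/2)\le Ce^{-R/4}Q(R/4)\le V(w).$$

In the basic version, passing from $w$ to $Re_1$ narrows no cluster, so no tie term increases. On the scale $t$ in the statement, the width grows from at most $\sqrt a\le1/2$ to at least $1$. There $U$ decreases by at least $(H_0(1/2)-H_0(1))/3$.

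In the extended version, the cluster has width at most $a$ under $w$. Under $Re_1$ we have $u-|h|\ge R/8$. For small $a_0$, Lemma 2(c) gives
$$Z\big(U(w)-U(Re_1)\big)\ge\tfrac54H_1(a)-H_1(0)-CQ(R/8)\ge\tfrac18H_1(0).$$

So in both versions no scale query gets worse, and the queries of one scale improve by at least an absolute constant $c_1$ that does not depend on $c_0$. A pair query gets worse by at most $1$. Choosing $c_0<c_1/4$, we obtain
$$\hat\ell(w)-\hat\ell(Re_1)\ge\frac{c_1}{2T}-\frac{2c_0}T>0 .$$

3) Let $\theta=m^{-4}$, and define
$$\tilde v=e_0+(a+\theta)e_1+\frac{2\theta}a\sum_{i=1}^{2m}b_i,\qquad v=\frac{\tilde v}{\|\tilde v\|}.$$
Since $a\ge1/m$,
$$\|\tilde v\|^2=1+(a+\theta)^2+\frac{8m\theta^2}{a^2}\le1+a^2+\theta .$$
Consequently $\|\tilde v\|\le2$, and
$$v_1\ge\frac{a+\theta}{(1+\theta)\sqrt{1+a^2}}\ge\bar a+\frac\theta2 .$$

We have $\langle\tilde v,z_i^-\rangle=\theta$ and $\langle\tilde v,z_i^+\rangle=2a+3\theta$. The clusters have width $\eta_t(a+\theta)$ under $\tilde v$. In the extended version, the extra document has offset $\theta/4$ and the width is at most $m^{-5}\le\theta/8$. So at $Rv$ every query has $\nu\ge\theta R/2$, and in the extended version $u-|h|\ge\theta R/16$.

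Let $H=H_0$ in the basic version and $H=H_1$ in the extended version. Lemmas 1 and 2, together with (3), show that on a scale-$t$ query
$$\ell(w)\ge\frac{H(\eta_tR\bar a)}Z,\qquad \ell(Rv)\le\frac{H(\eta_tRv_1)}Z+CQ(\theta R/16).$$
On a pair query, $\ell(w)\ge0$ and $\ell(Rv)\le CQ(\theta R/16)$.

Put $y=\eta_TR>1$, so that $\theta R\ge my$. The interval $[y(v_1-\theta/4),\,yv_1]$ has length at least $\theta/4$. It lies in both $[y\bar a,yv_1]$ and $[\theta/4,y]$. Integrating Lemma 2(b) over it gives
$$H(y\bar a)-H(yv_1)\ge c\theta^2f(2y).$$
The corresponding differences at the other scales are nonnegative. By (1), $Q(my/16)\le Ce^{-m/16}f(2y)$. Therefore, for $m\ge m_0$,
$$\hat\ell(w)-\hat\ell(Rv)\ge\Big(\frac{c}{m^8T}-Ce^{-m/16}\Big)f(2y)>0.\qquad■$$

We can now prove the two theorems, with $\gamma_0=a_0/2$ and $m_0\ge1/a_0$.

*Proof of Theorem 3:* (a) Use the basic version with
$$a=\max\{2\gamma,1/m\},\qquad T=\Big\lceil\frac{10\ln m}{\ln(1/a)}\Big\rceil\le\frac{11\ln m}{\ln(1/a)},\qquad \eta_t=a^{t/2}.$$
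Then $\eta_T\le m^{-5}$. Case 1 of Lemma 5 covers $R\le a^{-1/2}$, and case 3 covers $R>1/\eta_T$. For $R$ in between, the largest $t\le T$ with $\eta_tR\ge1$ satisfies $\eta_tR\le a^{-1/2}$, so case 2 applies. Thus on a typical training set no minimizer at any radius is safe. Lemma 4 gives
$$\mathrm{Err}(w)\ge\frac cT\ge c\,\frac{\ln(1/a)}{\ln m}\ge c\min\Big\{1,\frac{\ln(1/\gamma)}{\ln m}\Big\}.$$

(b) Use the basic version with $a=2\gamma$, $T=1$ and $\eta_1=\min\{\sqrt a,\sigma\}$. At $R=1/\sigma$, either case 1 applies, or $\eta_1R=1$ and case 2 applies. Lemma 4 gives $\mathrm{Err}(w)\ge c$. ■

*Proof of Theorem 4:* Use the extended version with $a=a_0$ and $\eta_1=m^{-5}$. The three cases of Lemma 5 cover every $R$, and Lemma 4 gives $\mathrm{Err}(w)\ge c$.

For the planar example, take $\eta_1=0$ and replace every $b_i$ by $0$. The proofs of cases 1 and 2 are unchanged, and these two cases now cover every $R$. The conclusion of Lemma 4 holds directly, since $\langle w,z_i^\pm\rangle=aw_0\pm w_1$ for every $i$. ■

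**Remark 1 (norm penalties).** Suppose $w\ne0$ globally minimizes $\hat\ell$ plus a nondecreasing function of $\|w\|$. Then $w$ solves Optimization Problem 1 with $R=\|w\|$. Theorems 3(a) and 4 therefore apply to it, whatever the weight of the penalty.

**Remark 2 (the gain $2^l$).** The planar example works for any gains $g_1>g_0\ge0$, with constants depending on the gains. In particular, it applies to the objective of [1].

To see this, let $\psi_0=\psi((\pi_{j0})_{j\in A})$ be the soft discount of the irrelevant document. Keep $Z$, $U$ and $V$ as before. The loss is now a positive multiple of
$$g_1Z(U+V)-g_0\big(\psi_0-D(k)\big).$$
Its derivative in $s_0$ at $s=0$ is a positive multiple of $g_1-g_0$, so case 1 is unchanged.

We may assume that $\nu(w)\ge0$ on both queries, since otherwise the test loss is already at least a constant. We claim that then $\psi_0-D(k)\le ZV$. Raise the arguments of $\psi_0$ to $1$ one at a time. In step $j$, the moving argument runs over $[1-\pi_{0j},1]$, and each other argument is at least $\pi_{i0}\ge\pi_{ij}$. By convexity of $D$, the absolute partial derivatives of $\psi$ are nonincreasing in every argument. So the decrease in step $j$ is at most the contribution of document $j$ to $ZV$, in which the moving argument runs over $[0,\pi_{0j}]$. This proves the claim.

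The displayed expression is therefore at least $g_1ZU$ at $w$. At $Re_1$ it is at most $g_1Z(U+V)$, and $V\le CQ(R/2)$ on the scale query. Case 2 follows as before.

Theorems 3 and 4 show that the separation of equally relevant documents assumed in [1] cannot be replaced by a label margin. With $k_0$ relevant documents, the best choice of $\sigma$ reaches a small loss $\varepsilon$ only after $(1/\gamma)^{\Theta(1/\varepsilon)}$ queries in the worst case. With one more, no number of queries guarantees it. By Theorem 1, both obstacles disappear when the comparisons between relevant documents are left unsmoothed.
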